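# An explicit large deviation rate at small levels for the kernel density estimator in $L^1(\mathbb R^d)$: digit autoregressions and hyperbolic maps of the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^1$ error $D_n^*$ of the kernel density estimator for three classes of stationary Markov processes with singular transitions: autoregressions with coefficient $p/q$ and uniform $q$-ary noise, hyperbolic linear maps of the torus in any dimension, and $C^2$ area-preserving Anosov diffeomorphisms of the two-torus. Assume $h_n\to0$ and $nh_n^d/\log(1/h_n)\to\infty$. We show that $-\log\mathbb P(D_n^*>\delta)$ has order $\kappa n/\log(1/h_n)$ for every $\delta\in(0,2)$. In the linear cases $\kappa$ is given by a Mahler measure. For $\delta$ below an absolute constant we obtain the exact rate, by one explicit formula for all three classes. The main tool is a sharp form of Hoeffding's bound for stationary $m$-dependent sequences, valid for small deviations as $m\to\infty$. The extremal process is the vacant set of a Poisson covering of the line, or its complement.

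*Keywords:* Large deviations; Kernel density estimator; Finitely dependent process; Lovász local lemma; Mahler measure

## 1. Introduction

Let $(X_t)_{t\in\mathbb Z}$ be a stationary sequence in $\mathbb R^d$ with unknown marginal law $\mu(dx)=f(x)\,dx$. Fix a probability density $K$ on $\mathbb R^d$ and write $K_h(x)=h^{-d}K(x/h)$. The kernel estimator with bandwidth $h_n$ and its error are
$$f_n^*(x)=\frac1n\sum_{t=0}^{n-1}K_{h_n}(x-X_t),\qquad D_n^*=\int_{\mathbb R^d}|f_n^*-f|\,dx .$$

For independent observations, Devroye [9] showed that $D_n^*\to0$ in probability if and only if it does so exponentially fast. Louani [20] found the exponent, which depends on neither $f$ nor $K$:
$$I^{iid}(\delta)=\inf\Big\{b\log\frac ba+(1-b)\log\frac{1-b}{1-a};\ 0<a<b\le1,\ b-a=\frac\delta2\Big\}.$$
Lei and Wu [19] obtained the exponent for uniformly ergodic Markov chains in terms of the Donsker–Varadhan entropy. They showed that it behaves like $\delta^2/(8\sup_A\sigma^2(1_A))$ for small $\delta$, where $\sigma^2$ is the asymptotic variance. Lei [18] treated reversible chains under a uniform integrability condition.

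The question raised in [19] is how far the independent theory extends to Markov processes. We consider three classes with singular transitions, none of which is even strongly mixing. We identify the torus $\mathbb T^d$ with $[0,1)^d$, and attach a constant $\kappa>0$ to each process.

**(A)** $X_t=(pX_{t-1}+\xi_t)/q$, where $1\le p<q$ are coprime integers and the $\xi_t$ are i.i.d. uniform on $\{0,\dots,q-1\}$. Put $\kappa=\log q$. The case $q=2$ is the classical example discussed in [2].

**(B)** $X_{t+1}=AX_t \bmod 1$, with $X_0$ uniform on $\mathbb T^d$, where $A$ is an integer matrix with no eigenvalue of modulus $0$ or $1$. Put
$$\kappa=\min_Q\frac{\log\mathsf M(Q)}{\deg Q},\qquad \mathsf M(Q)=\prod_{Q(\beta)=0}\max(1,|\beta|).$$
Here $Q$ runs over the monic irreducible factors over $\mathbb Q$ of the characteristic polynomial of $A$.

**(C)** $X_{t+1}=T(X_t)$, where $T$ is a $C^2$ Anosov diffeomorphism of $\mathbb T^2$ preserving a smooth normalized area $\mu$. Put $\kappa=\chi/2$, where $\chi$ is the positive Lyapunov exponent.

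For $\lambda>0$, define
$$\Theta_\lambda(x)=\frac{x}{1-\lambda\int_0^1e^{-(\lambda+x)t}dt}$$
for those $x\in\mathbb R$ at which the denominator is positive. Set
$$J_\lambda(b)=\sup_x\{b\,\Theta_\lambda(x)-x\},\qquad 
\mathcal I(\delta)=\inf\big\{J_\lambda(b);\ \lambda>0,\ 0<b<1,\ |b-e^{-\lambda}|=\delta/2\big\}. \tag{1.1}$$
We prove that there is an absolute constant $\delta_0>0$ with the following property. In all three cases, if $h_n\to0$ and $nh_n^d/\log(1/h_n)\to\infty$, then
$$\mathbb P(D_n^*>\delta)=\exp\Big(-\frac{\kappa n}{\log(1/h_n)}\big(\mathcal I(\delta)+o(1)\big)\Big),\qquad 0<\delta\le\delta_0. \tag{1.2}$$
For larger $\delta<2$ we determine the speed, and place the rate between $I^{iid}(\delta)$ and $\mathcal I(\delta)$.

Earlier work on density estimation for such processes gives upper bounds. See Chazottes and Gouëzel [4] for concentration inequalities, Hang et al. [13] for consistency and rates, and Dedecker and Merlevède [7] for integrated risks. Daures [6] studies large deviations of empirical measures of non-irreducible chains that have transition densities. The constant $\kappa$ in (B) was found by Fannjiang and Wołowski [11] as the one governing the dissipation time of noisy toral automorphisms.

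Two facts lie behind (1.2). First, when observed at resolution $h$, each process is essentially $k$-dependent with $k=\kappa^{-1}\log(1/h)$. Second, $D_n^*$ is a supremum over sets, and a suitable set produces the worst stationary $k$-dependent sequence.

The main difficulty is to identify that sequence. Hoeffding's bound [14] (see also [15]) ignores stationarity, and it turns out not to be sharp under stationarity. The closest extremal result we know is that of Gandolfi, Keane and de Valk [12], who maximized the correlation of neighbours in a one-dependent binary sequence. We need the whole Cramér functional near the origin, with the range of dependence tending to infinity.

Section 2 contains the statements and Section 3 the auxiliary lemmas. The four theorems are proved in Sections 4–7.

## 2. Main results

Let $\mathscr W$ be the set of measurable functions $\mathbb R\to[0,1]$, modulo null sets. It is compact and metrizable for the topology $\sigma(L^\infty,L^1)$. Let $\mathscr C$ be the class of stationary random elements $V$ of $\mathscr W$ whose restrictions to $(-\infty,0)$ and $(1,\infty)$ are independent.

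We use the version $V_t=\liminf_j j\int_t^{t+1/j}V$. By Lebesgue's differentiation theorem and stationarity, for each fixed $t$ this is almost surely also the limit of the left averages. Hence $(V_s)_{s\le t}$ and $(V_s)_{s\ge t+1}$ are independent. With $a=\mathbb EV_0$, put
$$Z_V(T,\theta)=\mathbb E\,e^{\theta\int_0^TV_tdt},\qquad G_V(\theta)=\lim_{T\to\infty}\frac{\log Z_V(T,\theta)}T,\qquad \Lambda_V(\theta)=G_V(\theta)-a\theta,$$
and $\sigma^2(V)=2\int_0^1\operatorname{Cov}(V_0,V_t)\,dt$.

The *vacancy process* $V^\lambda\in\mathscr C$ is defined as follows: $V^\lambda_t$ is the indicator that a Poisson process of intensity $\lambda$ has no point in $[t,t+1]$. We write $G_\lambda$ and $\Lambda_\lambda$ for its functionals. Its mean is $e^{-\lambda}$, and
$$\sigma^2_\lambda:=\sigma^2(V^\lambda)=2e^{-\lambda}\Big(\frac{1-e^{-\lambda}}\lambda-e^{-\lambda}\Big),\qquad \sigma_*^2:=\max_{\lambda>0}\sigma^2_\lambda\approx0.223 .$$

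**Theorem 2.1.**

(a) *If $V\in\mathscr C$ has mean $e^{-\lambda}\in[1/2,1)$, then $\sigma^2(V)\le\sigma^2_\lambda$. Consequently $\max_{V\in\mathscr C}\sigma^2(V)=\sigma_*^2$.*

(b) *There are absolute constants $\theta_0>0$ and $0<\lambda_1<\lambda_2$ such that, for each $V\in\mathscr C$, one can find $\lambda\in[\lambda_1,\lambda_2]$ and $s\in\{-1,1\}$ with*
$$\Lambda_V(\theta)\le\Lambda_\lambda(s\theta)\qquad\text{for all }|\theta|\le\theta_0 .$$

For a stationary sequence $U$, let $\phi_U(k)$ be the supremum of $|\mathbb P(B\mid A)-\mathbb P(B)|$ over $A\in\sigma(U_t;t\le0)$ of positive probability and $B\in\sigma(U_t;t\ge k)$.

**Theorem 2.2.** *There is an absolute constant $\delta_0\in(0,2)$ such that the following holds. Let $k_n\to\infty$ be integers with $k_n=o(n)$, and let $r_n\to\delta/2$, where $0<\delta<2$. For stationary $[0,1]$-valued sequences $U^n$, put*
$$P_n=\mathbb P\Big(\frac1n\sum_{t=0}^{n-1}U^n_t-\mathbb EU^n_0>r_n\Big).$$

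(a) *If $\phi_{U^n}(k_n)\to0$, then $\limsup\frac{k_n}n\log P_n\le-I^{iid}(\delta)$. If also $\delta\le\delta_0$, then $\limsup\frac{k_n}n\log P_n\le-\mathcal I(\delta)$.*

(b) *For every $\varepsilon>0$ there are such sequences with $\phi_{U^n}(k_n)=0$ and $\liminf\frac{k_n}n\log P_n\ge-\mathcal I(\delta)-\varepsilon$.*

(c) $\mathcal I(\delta)\sim\delta^2/(8\sigma_*^2)$ *as $\delta\to0$.*

**Remark 2.1.** We have $1/(8\sigma_*^2)\approx0.560$, whereas $I^{iid}(\delta)\sim\delta^2/2$. Without stationarity the rate $I^{iid}$ cannot be improved, as one sees by repeating each of a sequence of independent variables $k_n$ times.

We return to $(X_t)$. The next two hypotheses say that its memory at resolution $h$ has length $k=k(h)$, where $k(h)\to\infty$. All limits in them are taken as $h\to0$.

**H1** (*Forgetting*). On an enlarged probability space there are stationary sequences $X^h$ in $\mathbb R^d$ and $B^{h,1},B^{h,2}$ in $\{0,1\}$, integers $k^+\sim k$, and numbers $\eta_h\to0$, such that:

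- each of the three sequences, taken separately, satisfies $\phi(k^+)\to0$;
- $\mathbb P(B^{h,i}_0=1)\to0$ for $i=1,2$;
- $|X^h_t-X_t|\le\eta_hh$ whenever $B^{h,1}_t=B^{h,2}_t=0$.

**H2** (*Remembering*). There are finite-valued sequences of labels $W=W^h$, jointly stationary with $X$, integers $k^-\sim k$, and Borel maps $\Psi_j=\Psi^h_j$ from $\mathbb R^d$ to the set of labels, such that:

- $\max_{0\le j<k^-}\mathbb P(\Psi_j(X_0+hz)\ne W_j)\to0$ for every $z\in\mathbb R^d$;
- $\mathbb P(W_j=W_0\text{ for some }1\le j\le Lk)\to0$ for every $L$;
- $k\max_w\mathbb P(W_0=w)\to0$.

**Theorem 2.3.** *Assume* H1 *and* H2. *Let $h_n\to0$, put $k_n=k(h_n)$, and suppose that $nh_n^d/k_n\to\infty$. Then for $0<\delta\le\delta_0$,*
$$\lim_{n\to\infty}\frac{k_n}n\log\mathbb P(D_n^*>\delta)=-\mathcal I(\delta).$$
*For every $\delta\in(0,2)$, the lower and upper limits lie in $[-\mathcal I(\delta),-I^{iid}(\delta)]\subset(-\infty,0)$.*

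**Theorem 2.4.** *The stationary processes* (A), (B) *and* (C) *have marginal densities and satisfy* H1 *and* H2 *with $k(h)=\kappa^{-1}\log(1/h)$. In particular,* (1.2) *holds when $h_n\to0$ and $nh_n^d/\log(1/h_n)\to\infty$.*

**Remark 2.2.** In general $\kappa$ is not a Lyapunov exponent. For (A) with coefficient $9/10$ we have $\kappa=\log10$, while the contraction rate is $\log(10/9)$. For $A=\operatorname{diag}(2,3)$ we have $\kappa=\log2$, the smaller exponent. For $A=\left(\begin{smallmatrix}3&1\\1&2\end{smallmatrix}\right)$ we have $\kappa=\frac12\log5$, the mean of the two exponents.

**Remark 2.3.** We have not computed $\delta_0$, and we do not know whether (1.2) holds for all $\delta<2$.

## 3. Several lemmas

For $V\in\mathscr C$ and a finite set $S\subset\mathbb R$, write $c(S)=\mathbb E\prod_{t\in S}V_t$. Put $c(t)=c(\{0,t\})$, so that $c(0)=a$ and $c(1)=a^2$. Also put $c_0=a$ and
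$$c_n(g)=c(\{0,g_1,g_1+g_2,\dots,g_1+\dots+g_n\}),\qquad g\in(0,1)^n .$$
For the vacancy process of mean $a$ we have $c_n(g)=a^{1+\sum g_i}$.

Given $V$, let $Y_t$ be independent Bernoulli variables with parameters $V_t$. Only countably many are used at a time. Groups of them separated by a gap of length at least $1$ are independent, and $c(S)=\mathbb P(Y=1\text{ on }S)$. For $u,v>0$ with $u+v\le1$, set
$$\gamma(u,v)=\mathbb P(Y_0=1,\ Y_u=0,\ Y_{u+v}=1).$$
This vanishes for the vacancy process.

**Lemma 3.1.** *For $V\in\mathscr C$ the limit $G_V(\theta)$ exists, and*
$$|\log Z_V(T,\theta)-(T+1)G_V(\theta)|\le|\theta|,\qquad G_V(\theta)\le\log(1-a+ae^\theta).$$

**Proof.** Cut $[0,n(T+1)]$ into $n$ blocks of length $T$ and $n$ gaps of length $1$. The blocks are independent, so
$$|\log Z_V(n(T+1),\theta)-n\log Z_V(T,\theta)|\le n|\theta| .$$
This gives the limit and the first bound. For the second, apply Jensen's inequality to $\int_0^nV=\int_0^1\sum_{j<n}V_{u+j}\,du$. For fixed $u$ the summands are independent. ∎

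**Lemma 3.2.** *The function $G_\lambda$ is analytic on $\mathbb R$ and is the inverse of $\Theta_\lambda$. Its Legendre transform is $J_\lambda$, which is finite and continuous on $(0,1)$.*

**Proof.** The Poisson points cut $[0,T+1]$ into intervals, and an interval of length $g$ contributes $(g-1)_+$ to $\int_0^TV^\lambda$. Hence
$$Z_{V^\lambda}(T,\theta)=\sum_{n\ge0}\lambda^nu^{*(n+1)}(T+1),\qquad u(g)=e^{-\lambda g+\theta(g-1)_+}.$$
Taking Laplace transforms, we see that $G_\lambda(\theta)$ is the unique $x>\theta-\lambda$ with
$$\lambda\int_0^1e^{-(\lambda+x)t}dt+\frac{\lambda e^{-\lambda-x}}{\lambda+x-\theta}=1 .$$
This is equivalent to $\theta=\Theta_\lambda(x)$, and the implicit function theorem gives analyticity. Moreover $G_\lambda(\theta)>\theta-\lambda$, and $G_\lambda$ is bounded below because the domain of $\Theta_\lambda$ is. So the convex function $J_\lambda$ is finite on $[0,1]$. ∎

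**Lemma 3.3.** *For $V\in\mathscr C$, the function $G_V$ extends analytically to the disc $|\theta|<1/100$, where $|G_V|\le1/2$. Its expansion begins with $a\theta+\sigma^2(V)\theta^2/2$. If $V'\in\mathscr C$ has correlation functions $c_n'$, then on this disc*
$$|G_V(\theta)-G_{V'}(\theta)|\le2\sum_{n\ge0}\Big(\frac e{100}\Big)^{n+1}\int_{(0,1)^n}|c_n-c_n'|\,dg. \tag{3.1}$$

**Proof.** For complex $|\theta|<1/100$ and $|x|\le1$, let
$$F(\theta,x)=e^{-x}\sum_{n\ge0}\theta^{n+1}\int_{(0,1)^n}c_n(g)\,e^{-x\sum g_i}\,dg .$$
Then $|F|\le0.03$, and Cauchy's estimate gives $|\partial_xF|\le1/2$ for $|x|\le1/2$. So $F(\theta,\cdot)$ has a unique fixed point $x(\theta)$ in the disc $|x|\le1/2$, and $x(\theta)$ is analytic. The fixed points for $V$ and $V'$ differ by at most $2\sup|F-F'|$, which is bounded by the right side of (3.1). Expanding the equation $x=F$ gives
$$x(\theta)=a\theta+\Big(\int_0^1c(t)\,dt-a^2\Big)\theta^2+\cdots.$$

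It remains to show that $x(\theta)=G_V(\theta)$ for real $\theta$. We have
$$Z_V(T,\theta)=1+\sum_{n\ge1}\theta^n\int_{0<t_1<\dots<t_n<T}c(\{t_1,\dots,t_n\})\,dt,$$
and the integrand factorizes at each gap of length at least $1$. Summing over the number $j$ of resulting clusters, we obtain for $|\theta|<x<1$
$$\int_0^\infty e^{-xT}Z_V(T,\theta)\,dT=\frac1x+\frac1{x^2}\sum_{j\ge1}(e^xF)^j\Big(\frac{e^{-x}}x\Big)^{j-1}=\frac{1+F\,(e^x-1)/x}{x-F}.$$
The abscissa of convergence is $G_V(\theta)\in[-|\theta|,|\theta|]$. Since $Z_V>0$, Landau's theorem says that this abscissa is a singular point of the transform. It therefore solves $x=F(\theta,x)$. ∎

The next lemma is the key step. Its proof uses the induction of the Lovász local lemma [10], in the one-sided form suited to a line (compare [21]). The case $g_1=g_2=1/2$ of part (a) is the bound of [12].

**Lemma 3.4.** *Let $V\in\mathscr C$ have mean $a\ge1/2$.*

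(a) *If $g_1,\dots,g_\ell>0$ and $\sum g_i\ge1$, then $\prod_i(c(g_i)/a)\le a$.*

(b) *Suppose that $a$ lies in a compact subinterval of $(1/2,1)$. There is a constant $M$, depending only on that interval, such that for $\ell\in\{2,3\}$ and positive $g_i$ with $\sum g_i=1$,*
$$\gamma(g_1,g_2)\le M\Big(a-\prod_i\frac{c(g_i)}a\Big).$$

**Proof.** Extend $(g_i)$ periodically. Put $t_0=0$, $t_i=t_{i-1}+g_i$ and $d_i=a-c(g_i)$. Thus $d_i$ is the probability that $Y_{t_{i-1}}=1$ and $Y_{t_i}=0$. Let
$$R_n=\mathbb P(Y_{t_0}\le Y_{t_1}\le\dots\le Y_{t_n}),$$
with $R_n=1$ for $n\le0$. Any $\ell$ consecutive gaps have total length at least $1$, so independence gives
$$R_{n-1}-R_n\le d_nR_{n-1-\ell}.$$

Suppose that $y>\max_i d_i$ and $\prod_{i=1}^\ell(1-d_i/y)\ge y$. We claim that $R_n\ge(1-d_n/y)R_{n-1}$ for all $n$. This is trivial for $n\le0$. If it holds below $n$, then $R_{n-1}\ge yR_{n-1-\ell}$, and the last display gives it for $n$. Hence
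$$R_{n\ell}\ge\prod_{i=1}^\ell(1-d_i/y)^n\ge y^n. \tag{3.2}$$

Put $x_i=c(g_i)/a=1-d_i/a$ and $\Pi=\prod_{i=1}^\ell x_i$.

(a) If $\Pi>a$, then (3.2) with $y=a$ gives $R_{n\ell}\ge\Pi^n$. On the other hand, $Y_{t_0},Y_{t_\ell},\dots,Y_{t_{n\ell}}$ are independent. There are $n+2$ nondecreasing patterns for them, each of probability at most $a^{n+1}$. So $\Pi^n\le(n+2)a^{n+1}$ for all $n$, a contradiction.

(b) Put $\epsilon=a-\Pi\ge0$. Since $\gamma\le1$, we may assume that $\epsilon$ is small. The function $H(y)=\prod_i(1-d_i/y)-y$ satisfies $H(a)=-\epsilon$ and
$$H'(a)=\frac\Pi a\sum_i\Big(\frac1{x_i}-1\Big)-1\le\frac{1-\Pi}a-1=\frac{1-2a+\epsilon}a .$$
The right side is negative and bounded away from $0$, and $H''$ is uniformly bounded on $[1/4,1]$. So $H(y)\ge0$ for $y=a-M_1\epsilon$, with a suitable constant $M_1$. For small $\epsilon$ we also have $y>1-a$ and $y>a(1-\Pi)\ge\max_i d_i$. Thus (3.2) applies.

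Let $s=g_1+g_2$ and $S=\{0,g_1,s\}\cup\{1+s,2\}$. The sets $S+3i$, $i\ge0$, consist of points $t_j$ and are separated by gaps of length $1$. Moreover
$$c(S)=c(\{0,g_1,s\})\,c(1-s).$$
Suppose that $Y$ is nondecreasing along the points $t_j\in[0,3n]$. Then for some $0\le j<n$ it vanishes at the integers $0,\dots,3j-1$ and equals $1$ on $S+3i$ for all $j<i<n$. Therefore
$$y^{3n}\le R_{3n\ell}\le n\max\{(1-a)^3,c(S)\}^{n-1}.$$
As $y>1-a$, this forces $c(S)\ge y^3$, and in particular $c(1-s)\ge y^3$. We also have $c(s)c(1-s)\le a^3$, by (a) if $s<1$ and trivially if $s=1$. Hence
$$\gamma(g_1,g_2)=c(s)-c(\{0,g_1,s\})\le\frac{a^3-y^3}{y^3}\le M\epsilon .\qquad∎$$

The pairing in the next proof is familiar from the perfect packing of items with a decreasing size density; see [5].

**Lemma 3.5.** *Let $\psi:(0,1)\to[0,1]$ be measurable, with $\sum\psi(g_i)\ge1$ for every finite family such that $\sum g_i=1$. Then $\int_0^1(\psi(t)-t)w(t)\,dt\ge0$ for every bounded, nonnegative, nonincreasing $w$.*

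**Proof.** It suffices to show that $\Phi(u)=\int_0^u(\psi(t)-t)\,dt\ge0$ for $0<u\le1$. Let $\ell\ge2$ be the power of $2$ with $1/\ell<u\le2/\ell$. Taking $\ell/2$ copies each of $t$ and $2/\ell-t$ gives $\psi(t)+\psi(2/\ell-t)\ge2/\ell$. Integrating over $(2/\ell-u,u)$ yields $\Phi(u)\ge\Phi(2/\ell-u)$. Since $2/\ell-u<1/\ell$, iteration drives the argument to $0$. ∎

**Lemma 3.6.** *Let $k_n\to\infty$ be integers with $k_n=o(n)$. Let $U^n$ be stationary $[0,1]$-valued sequences with $\phi_{U^n}(k_n)\to0$. Suppose that along a subsequence the rescaled paths $u\mapsto U^n_{\lfloor uk_n\rfloor}$ converge in law in $\mathscr W$ to $V$. Then $V\in\mathscr C$. Along the same subsequence, $\mathbb EU^n_0\to\mathbb EV_0$ and*
$$\frac{k_n}n\log\mathbb E\exp\Big(\frac\theta{k_n}\sum_{t=0}^{n-1}U^n_t\Big)\to G_V(\theta),\qquad\theta\in\mathbb R. \tag{3.3}$$

**Proof.** The rescaled laws are invariant under shifts by multiples of $1/k_n$, and shifts act jointly continuously on $\mathscr W$. So $V$ is stationary. Continuous functionals of the restrictions to $(-\infty,0)$ and $(1,\infty)$ have covariance $O(\phi_{U^n}(k_n))$, so $V\in\mathscr C$. The means converge because $w\mapsto\int_0^1w$ is continuous.

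Fix an integer $L$. Cut $\{0,\dots,n-1\}$ into blocks of length $Lk_n$, gaps of length $k_n$, and a remainder shorter than $(L+1)k_n$. For one block, put $\zeta=\exp(\theta k_n^{-1}\sum U^n_t)$, the sum being over the block. Then $|\log\zeta|\le|\theta|L$ and $\mathbb E\zeta\to Z_V(L,\theta)$.

The conditional mean of $\zeta$ given the earlier blocks differs from $\mathbb E\zeta$ by at most $e^{|\theta|L}\phi_{U^n}(k_n)$. Each gap changes the exponent by at most $|\theta|$. So every limit point in (3.3) is within $|\theta|/(L+1)$ of $(L+1)^{-1}\log Z_V(L,\theta)$. Let $L\to\infty$. ∎

## 4. Proof of Theorem 2.1

Replacing $V$ by $1-V$ preserves $\sigma^2$ and changes $\Lambda_V(\theta)$ into $\Lambda_V(-\theta)$. Constant processes are trivial. We may therefore assume $a=e^{-\lambda}\in[1/2,1)$. Put
$$\varepsilon=\int_0^1\big(a^{1+t}-c(t)\big)dt=\tfrac12\big(\sigma^2_\lambda-\sigma^2(V)\big).$$
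We show that $\varepsilon\ge0$, and then that all correlations of $V$ are within $O(\varepsilon)$ of those of $V^\lambda$. It is essential that this second bound is linear in $\varepsilon$.

*Step 1 (The variance).* Let $\bar c(t)=\sup_{t\le u\le1}c(u)\in[a^2,a]$, and write $\bar c=a^{1+\psi}$. Then $\psi$ is nondecreasing with values in $[0,1]$. By Lemma 3.4(a), it satisfies the hypothesis of Lemma 3.5. With $\Delta(t)=\psi(t)-t$, we have
$$a^{1+t}-\bar c(t)=\Delta(t)w(t),\qquad w(t)=\lambda a\int_0^1a^{(1-u)t+u\psi(t)}du .$$
Put $b=\lambda^2a^2/2$. Then $w\ge\lambda a^2\ge b$, and $w(t)-w(t')\ge b(t'-t)$ for $t<t'$. So $w(t)-b(2-t)$ is nonincreasing and nonnegative. Lemma 3.5 gives
$$\varepsilon\ge\int_0^1(\bar c-c)\,dt+b\int_0^1\Delta(t)\,dt+b\int_0^1\Delta(t)(1-t)\,dt. \tag{4.1}$$
The first term is nonnegative, and so are the other two, again by Lemma 3.5. This proves (a).

In Steps 2 and 3, $\lambda$ ranges over a fixed compact subinterval of $(0,\log2)$, and $M$ denotes constants depending only on that interval.

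*Step 2 (Two and three points).* For $0<u<1$, and for $u,v>0$ with $u+v<1$, set
$$e_2(u)=\Delta(u)+\Delta(1-u),\qquad e_3(u,v)=\Delta(u)+\Delta(v)+\Delta(1-u-v).$$
Both functions are nonnegative. Their integrals are $2\int\Delta$ and $3\int\Delta(t)(1-t)\,dt$, and these are at most $M\varepsilon$ by (4.1). If $\sum g_i=1$, then
$$a-\prod_i\frac{c(g_i)}a\le\sum_i\Delta(g_i)+2\sum_i(\bar c-c)(g_i).$$
So Lemma 3.4(b) and (4.1) give
$$\iint_{u+v<1}\gamma(u,v)\,du\,dv+\int_0^1\gamma(u,1-u)\,du\le M\varepsilon. \tag{4.2}$$

Write $\{x\}$ for the fractional part of $x$, and let $E(u,v)=\Delta(u)+\Delta(v)+\Delta(\{-u-v\})$ on $(0,1)^2$. For $u+v<1$ this equals $e_3(u,v)$. For $u+v>1$ it equals
$$e_2(u)+e_2(v)+e_2(u+v-1)-e_3(1-u,1-v).$$
Hence $\iint|E|\le M\varepsilon$. Since $\int_0^1E(u,v)\,dv=\Delta(u)+2\int\Delta$, we get $\int|\Delta|\le M\varepsilon$. Together with (4.1), this yields
$$\int_0^1|c(t)-a^{1+t}|\,dt\le M\varepsilon. \tag{4.3}$$

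*Step 3 (Any number of points).* Let $g_1,\dots,g_n$ be independent and uniform on $(0,1)$, and put $t_i=g_1+\dots+t_i$. For $i\ge1$, the variable $u_i=\{t_i\}$ is uniform and independent of $g_{i+1}$.

Start from $S=\{0,t_1,\dots,t_n\}$. First insert the integers of $(0,t_n)$, and then delete $t_1,\dots,t_{n-1}$ from left to right. Inserting or deleting a point whose neighbours are at distances $u$ and $v$, with $u+v\le1$, changes $c(S)$ by at most $\gamma(u,v)$.

For each $1\le i<n$ there are almost surely two cases.

- If $u_i+g_{i+1}<1$, nothing is inserted in $(t_i,t_{i+1})$. Deleting $t_i$ costs at most $\gamma(u_i,g_{i+1})$.
- If $u_i+g_{i+1}>1$, the insertion costs at most $\gamma(1-u_i,u_i+g_{i+1}-1)$. Deleting $t_i$ costs at most $\gamma(u_i,1-u_i)$.

By (4.2), the total expected cost is at most $Mn\varepsilon$. The final set is $\{0,1,\dots,\lfloor t_n\rfloor,t_n\}$, and its correlation is $a^{\lfloor t_n\rfloor}c(u_n)$. Using (4.3), we conclude that
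$$\int_{(0,1)^n}\big|c_n(g)-a^{1+\sum g_i}\big|\,dg\le Mn\varepsilon .$$

By (3.1), $|G_V-G_\lambda|\le M\varepsilon$ on the disc $|\theta|<1/100$. The Taylor series of $G_V-G_\lambda$ begins with $-\varepsilon\theta^2$. Cauchy's estimates therefore give, for real $|\theta|\le1/200$,
$$\Lambda_V(\theta)-\Lambda_\lambda(\theta)\le-\varepsilon\theta^2+M\varepsilon|\theta|^3 . \tag{4.4}$$
The right side is nonpositive for $|\theta|\le1/M$, whatever the value of $\varepsilon$.

*Step 4 (The remaining means).* We have $\sigma^2_\lambda\to0$ as $\lambda\to0$, and $\sigma^2_{\log2}<0.2214<0.2229<\sigma^2_{0.6}$. So there are $0<\lambda_1<0.6<\lambda_2<\log2$ such that $\sigma^2_\lambda\le0.222$ for $\lambda\in(0,\log2]\setminus[\lambda_1,\lambda_2]$.

If $\lambda\in[\lambda_1,\lambda_2]$, we use (4.4). Otherwise $\sigma^2(V)\le0.222$ by (a). By Lemma 3.3,
$$\Lambda_V(\theta)=\tfrac12\sigma^2(V)\theta^2+O(|\theta|^3)\quad\text{uniformly over }\mathscr C. \tag{4.5}$$
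Hence in this case $\Lambda_V\le\Lambda_{0.6}$ on a fixed neighbourhood of $0$. This proves (b). ∎

## 5. Proof of Theorem 2.2

Since $\sigma^2_\lambda>0$, we can choose $\delta_0>0$ such that, for all $\lambda\in[\lambda_1,\lambda_2]$,
$$\delta_0/2\le|\Lambda_\lambda'(\pm\theta_0)|\qquad\text{and}\qquad e^{-\lambda}\pm\delta_0/2\in(0,1).$$

(a) Take a subsequence that realizes the upper limit and along which the rescaled paths converge in law to some $V$. This is possible because $\mathscr W$ is compact. Lemma 3.6 and Chebyshev's inequality give
$$\limsup\frac{k_n}n\log P_n\le-\sup_{\theta\ge0}\{\theta\delta/2-\Lambda_V(\theta)\}.$$
By Lemma 3.1, the supremum is at least $I^{iid}(\delta)$.

Now let $\delta\le\delta_0$, and take $\lambda$ and $s$ from Theorem 2.1(b). By the choice of $\delta_0$, the concave function $\theta\mapsto\theta\delta/2-\Lambda_\lambda(s\theta)$ attains its maximum over $\mathbb R$ in $[0,\theta_0]$. So the supremum is at least $J_\lambda(e^{-\lambda}+s\delta/2)\ge\mathcal I(\delta)$.

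(b) Mark the integers independently with probability $\lambda/k_n$. Let $U^n_t$ be the indicator that none of $t,\dots,t+k_n-1$ is marked. Then $\phi_{U^n}(k_n)=0$, and the rescaled paths converge in law to $V^\lambda$.

By Lemmas 3.2 and 3.6 and the Gärtner–Ellis theorem [8], the sample means satisfy the large deviation principle with speed $n/k_n$ and rate $J_\lambda$. Choose $(\lambda,b)$ within $\varepsilon$ of the infimum in (1.1). Use $U^n$ if $b>e^{-\lambda}$ and $1-U^n$ otherwise. The claim follows from the continuity of $J_\lambda$ at $b$.

(c) By (4.5), taking $\theta=\pm\delta/(2\sigma_*^2)$ gives $J_\lambda(e^{-\lambda}\pm\delta/2)\ge\delta^2/(8\sigma_*^2)-O(\delta^3)$, uniformly in $\lambda$. For a fixed maximizer $\lambda$ of $\sigma^2_\lambda$, the left side is asymptotic to $\delta^2/(8\sigma_*^2)$. ∎

## 6. Proof of Theorem 2.3

We may assume $k=k^+$. Write $h=h_n$ and $k=k_n$, and note that $k=o(n)$. Put
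$$\omega(\eta)=\sup_{|z|\le\eta}\|K(\cdot-z)-K\|_1 ,$$
which tends to $0$ with $\eta$.

*Part 1 (Reduction to $X^h$).* Let $\mu^h$ be the law of $X^h_0$, and set
$$\nu_n=\frac1n\sum_{t=0}^{n-1}\delta_{X^h_t}-\mu^h,\qquad \tilde D_n=\|K_h*\nu_n\|_1 .$$
By H1, $\|K_h*(\mu^h-\mu)\|_1\to0$. Also $K_h*f\to f$ in $L^1$. Hence, with a deterministic $o(1)$,
$$|D_n^*-\tilde D_n|\le o(1)+\omega(\eta_h)+\frac2n\sum_{t=0}^{n-1}\big(B^{h,1}_t+B^{h,2}_t\big).$$
Lemma 3.6 applies to each $B^{h,i}$ with $V=0$, so the limit in (3.3) vanishes for every $\theta$. By Chebyshev's inequality and a diagonal argument, there are $\varepsilon_n\to0$ with
$$\frac kn\log\mathbb P(|D_n^*-\tilde D_n|>\varepsilon_n)\to-\infty. \tag{6.1}$$

*Part 2 (Upper bounds).* We use the partition method of [9,19,20]. Partition a cube $\Omega_n$ centred at $0$ into cubes of diameter $\rho_nh$, and add $\Omega_n^c$ as one more cell. Since $nh^d/k\to\infty$, we can let $\rho_n\to0$ and $\Omega_n$ grow to $\mathbb R^d$ so slowly that the number of cells is $o(n/k)$.

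Moving the mass in each small cube to its centre gives
$$\tilde D_n\le\sum_{\text{cells }C}|\nu_n(C)|+2\omega(\rho_n)+2\mu^h(\Omega_n^c)=2\max_S\nu_n(S)+o(1).$$
Here $S$ runs over the $e^{o(n/k)}$ unions of cells. So for some $r_n\to\delta/2$,
$$\mathbb P(\tilde D_n>\delta-\varepsilon_n)\le e^{o(n/k)}\max_S\mathbb P(\nu_n(S)>r_n).$$
Apply Theorem 2.2(a) to $U^n_t=1_{S_n}(X^h_t)$, where $S_n$ attains the last maximum. With (6.1), this gives both upper bounds.

*Part 3 (Lower bound).* Fix $\lambda>0$. We construct a set whose smoothed indicator imitates $V^\lambda$.

Let $\mathcal M$ be a random set of labels, independent of everything else, containing each label independently with probability $\lambda/k$. Define
$$S=\{x;\ \Psi_j(x)\notin\mathcal M\text{ for }0\le j<k^-\},\qquad v(x)=\int K(z)1_S(x+hz)\,dz .$$
Let $U_t$ be the indicator that $W_{t+j}\notin\mathcal M$ for all $0\le j<k^-$. Averaging also over $\mathcal M$, we get from H2 and dominated convergence
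$$\mathbb E|v(X_0)-U_0|\le\frac{2\lambda}k\sum_{j<k^-}\int K(z)\,\mathbb P(\Psi_j(X_0+hz)\ne W_j)\,dz\to0. \tag{6.2}$$

Let $W'$ be an independent copy of $W$, and fix $L$. By H2, the expected number of entries of the list $(W_t,W'_t)_{|t|\le Lk}$ that coincide with another entry is $o(k)$. With probability tending to $1$, none of these entries is in $\mathcal M$. The remaining entries belong to $\mathcal M$ independently. So the membership indicators of the whole list are within $o(1)$, in total variation, of i.i.d. Bernoulli variables with parameter $\lambda/k$.

Let $F$ be a continuous functional on $\mathscr W$ depending on a bounded time interval, and evaluate it at the rescaled path of $U$. By the previous paragraph, the first and second moments of $\mathbb E[F\mid\mathcal M]$ tend to $\mathbb EF(V^\lambda)$ and to its square. Countably many such $F$ determine convergence in law. We can therefore fix deterministic sets $\mathcal M=\mathcal M_n$ such that the left side of (6.2) tends to $0$ and the rescaled paths of $U$ converge in law to $V^\lambda$.

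Since $|v(x)-v(x')|\le\omega(|x-x'|/h)$, H1 gives $\sup_t\mathbb E|v(X^h_t)-U_t|\to0$. So the rescaled paths of $v(X^h_t)$ also converge to $V^\lambda$, and Lemma 3.6 applies to this sequence. As in Section 5, $\nu_n(v)$ satisfies the large deviation principle with speed $n/k$ and rate $J_\lambda(e^{-\lambda}+\cdot)$.

Finally, $K_h*\nu_n$ has integral $0$, so
$$\tilde D_n\ge2\Big|\int_SK_h*\nu_n\Big|=2|\nu_n(v)| .$$
With (6.1), this gives $\liminf\frac kn\log\mathbb P(D_n^*>\delta)\ge-J_\lambda(b)$ for every $b\in(0,1)$ with $|b-e^{-\lambda}|=\delta/2$. Optimizing over $\lambda$ and $b$ completes the proof. ∎

## 7. Proof of Theorem 2.4

Let $k=\kappa^{-1}\log(1/h)$ and $\mathbf e(x)=e^{2\pi ix}$. The two linear cases use the same pair of devices.

*Noise.* Let $\zeta_t\in[-\frac12,\frac12)^d$ be i.i.d. and independent of $X$, with independent coordinates having the Fejér density of order $H=\lceil k^2/h\rceil$. Then
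$$\mathbb E\,\mathbf e(m\cdot\zeta_0)=0\quad\text{for }m\in\mathbb Z^d,\ |m|_\infty>H,\qquad \mathbb P(|\zeta_0|>h/k)=O(1/k). \tag{7.1}$$

*Labels.* Suppose that $w_t\in\mathbb R/\mathbb Z$ is jointly stationary with $X$, and that $w_0$ and all $w_j-w_0$, $j\ge1$, are uniform. Suppose also that for some $k^-\sim k$,
$$w_j=m_j\cdot X_0 \bmod1,\qquad |m_j|\le h^{-1}k^{-3},\qquad 0\le j<k^-. \tag{7.2}$$
Then H2 holds. Indeed, divide the circle into $\lceil k^2\rceil$ equal arcs. Let $W_t$ be the arc containing $w_t$, and $\Psi_j(x)$ the arc containing $m_j\cdot x$. The three quantities in H2 are then $O(|z|/k)$, $O(L/k)$ and $O(1/k)$.

### 7.1. The autoregressions (A)

Put $\rho=p/q$, so that $X_t=q^{-1}\sum_{j\ge0}\rho^j\xi_{t-j}\in[0,q)$. For finitely supported integers $(m_t)$, we claim that
$$\mathbb E\,\mathbf e\Big(\sum_tm_tX_t\Big)=1\Big\{\sum_tm_t\rho^t=0\Big\}. \tag{7.3}$$
This says that $X \bmod 1$ has the Haar law of a solenoid, a structure related to the tiles of [22].

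If $\sum m_t\rho^t=0$, then by Gauss's lemma $\sum m_tz^t$ is divisible by $qz-p$ in $\mathbb Z[z,z^{-1}]$. Hence $\sum m_tX_t$ is an integer.

Otherwise write $\sum m_tX_t=\sum_su_s\xi_s/q$, where $u_s=\sum_{t\ge s}m_t\rho^{t-s}=m_s+\rho u_{s+1}$. For very negative $s$ we have $0<|u_s|<1$, so there is a largest $s$ with $u_s\notin q\mathbb Z$. This $u_s$ is an integer, and so $\mathbb E\,\mathbf e(u_s\xi_s/q)=0$. This proves (7.3).

In particular $\{X_0\}$ is uniform, so $X_0$ has a density.

*Verification of* H2. Let $k^-$ be the largest integer with $q^{k^-}\le h^{-1}k^{-3}$, and put $w_t=q^{k^-}X_t \bmod1$. Then (7.2) holds with $m_j=p^jq^{k^--j}$. The required uniformity follows from (7.3).

*Verification of* H1. Let $\tilde X_t=\{X_t+\zeta_t\}$, and let $\ell\sim k$ be the least integer with $q^\ell>H/(1-\rho)$. Suppose that $|m_t|\le H$ and
$$v:=\sum_{t\ge\ell}m_t\rho^t=-\sum_{t\le0}m_t\rho^t .$$
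Then $v\in p^\ell\mathbb Z[1/q]\cap\mathbb Z[1/p]=p^\ell\mathbb Z$, while $|v|\le H\rho^\ell/(1-\rho)<p^\ell$. So $v=0$. By (7.1) and (7.3), the joint Fourier coefficients of $(\tilde X_t)_{t\le0}$ and $(\tilde X_t)_{t\ge\ell}$ factorize. That is, $\phi_{\tilde X}(\ell)=0$.

It remains to recover the integer part $N_t=\lfloor X_t\rfloor$. The number $b_t=q\{X_t\}-p\{X_{t-1}\}$ is an integer, and $qN_t=pN_{t-1}-b_t+\xi_t$. Hence
$$N_t=\lceil(pN_{t-1}-b_t)/q\rceil. \tag{7.4}$$
This recursion is monotone. Given the past, $b_t$ is uniform modulo $q$, so each step multiplies the expected difference of two solutions by $\rho$. Let $r=\lfloor\sqrt k\rfloor$, and start two solutions at time $t-r$ from the values $0$ and $q$. They enclose $N$, and they agree at time $t$ except with probability at most $q\rho^r$.

Now run these two solutions with $b_s$ replaced by the nearest integer to $q\tilde X_s-p\tilde X_{s-1}$. Let $X^h_t$ be $\tilde X_t$ plus the value of the lower solution at time $t$. Define the flags as follows:

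- $B^{h,1}_t=1$ if $|\zeta_s|>h/k$ for some $s\in[t-r,t]$;
- $B^{h,2}_t=1$ if the two solutions differ at time $t$, or if $\tilde X_s$ is within $h/k$ of $\{0,1\}$ for some $s\in[t-r,t]$.

If both flags vanish and $h$ is small, then the $b_s$ have been recovered exactly and $|X^h_t-X_t|\le h/k$. The flags have probability $O(r/k+\rho^r)$. All three sequences satisfy $\phi(\ell+r)=0$. Thus H1 holds.

### 7.2. The linear maps (B)

Let $B$ be the transpose of $A$. For finitely supported $m_t\in\mathbb Z^d$,
$$\mathbb E\,\mathbf e\Big(\sum_t m_t\cdot X_t\Big)=1\Big\{\sum_t B^tm_t=0\Big\}.$$

*Verification of* H1. Put $X^h_t=X_t+\zeta_t \bmod1$. We use a norm argument in the spirit of [17,11]. Suppose that $|m_t|_\infty\le H$ and
$$v:=\sum_{t\ge\ell}B^{t-\ell}m_t=-\sum_{t\le0}B^{t-\ell}m_t\ne0 .$$
The first expression shows that $v\in\mathbb Z^d$. Let $\pi_\beta$ be the spectral projection of $B$ for the eigenvalue $\beta$. The first expression gives $|\pi_\beta v|\le CH$ when $|\beta|<1$. The second gives $|\pi_\beta v|\le CH\ell^d|\beta|^{-\ell}$ when $|\beta|>1$. Here $C$ denotes constants depending only on $A$.

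Write the minimal polynomial of $v$ as $QR$, with $Q$ monic and irreducible of degree $D$. There are finitely many possibilities for $Q$ and $R$, and both have integer coefficients. Put $v'=R(B)v$. The integer vectors $v',Bv',\dots,B^{D-1}v'$ are linearly independent, so their exterior product has norm at least $1$.

On the other hand, $v'$ is the sum of the eigenvectors $\pi_\beta v'$ over the roots $\beta$ of $Q$. So the exterior product is a Vandermonde determinant times $\bigwedge_\beta\pi_\beta v'$. It follows that
$$1\le C\prod_{Q(\beta)=0}|\pi_\beta v|\le C(H\ell^d)^D\,\mathsf M(Q)^{-\ell}\le C(H\ell^de^{-\kappa\ell})^D .$$
This is impossible for $\ell=\lceil k+\sqrt k\rceil$ and small $h$. As in Section 7.1, we conclude that $\phi_{X^h}(\ell)=0$.

Let $B^{h,1}_t$ indicate that $|\zeta_t|>h/k$. Let $B^{h,2}_t$ indicate that $X^h_t$ is within $h/k$ of the boundary of the cube. Then H1 holds.

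*Verification of* H2. Let $Q$, of degree $D$, attain the minimum defining $\kappa$. A nonzero rational vector of $\ker Q(B)$ generates a $B$-invariant real subspace of dimension $D$, in which the integer points form a lattice. On this subspace $B$ has the roots of $Q$ as simple eigenvalues.

In that subspace, consider the symmetric convex body
$$\big\{m;\ |\pi_\beta m|\le C_1e^{\kappa\ell}\max(1,|\beta|)^{-\ell}\text{ for all roots }\beta\text{ of }Q\big\}.$$
Its volume is a fixed multiple of $C_1^D$, independent of $\ell$. For large $C_1$, Minkowski's theorem gives a nonzero integer vector $m$ in it. Then $|B^jm|\le DC_1e^{\kappa\ell}$ for $0\le j\le\ell$.

Take $\ell=k^-=\lfloor k-\sqrt k\rfloor$ and $w_t=m\cdot X_t \bmod 1$. Then (7.2) holds with $m_j=B^jm$ for small $h$. The variables $w_0$ and $w_j-w_0$ are uniform, because $m\ne0$ and $B^jm\ne m$.

### 7.3. The Anosov maps (C)

We use the following classical facts; see [1,3,16].

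1. The system is mixing, with Lyapunov exponents $\pm\chi$. It has a generating Markov partition bounded by finitely many $C^1$ arcs.
2. Under $\mu$, the symbolic process is a Gibbs state with a Hölder potential. In particular it is $\phi$-mixing, and any word of length $r$ has conditional probability at most $Ce^{-cr}$ given the past.
3. By bounded distortion, the cylinder of $x$ determined by the times $-j,\dots,j$ has diameter at most
$$C\big(\|DT^j(x)|_{E^u}\|^{-1}+\|DT^{-j}(x)|_{E^s}\|^{-1}\big).$$
For almost every $x$ this bound is $e^{-\chi j+o(j)}$.

Put $N=\chi^{-1}\log(1/h)=k/2$.

*Verification of* H1. By fact 3, there are integers $N^+\sim N$ and numbers $\eta_h\to0$ with the following property. With probability tending to $1$, the cylinder of $X_0$ for the times $-N^+,\dots,N^+$ has diameter at most $\eta_hh$ as a subset of $[0,1)^2$.

Fix one point in each cylinder, and let $X^h_t$ be the point chosen in the cylinder of $X_t$. Let $B^{h,1}_t$ indicate that this cylinder has diameter greater than $\eta_hh$, and put $B^{h,2}=0$. By fact 2, H1 holds with $k^+=2N^++\lceil\sqrt N\rceil$.

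*Verification of* H2. Fix $\varepsilon\in(0,1)$, and put $N^-=\lfloor(1-\varepsilon)N\rfloor$ and $r=\lceil\sqrt N\rceil$. Let $W_t$ be the word of length $r$ starting at time $t-N^-$. Let $\Psi_j(x)$ be the word of length $r$ starting at time $j-N^-$ in the itinerary of $x \bmod 1$.

On the event $W_j=W_0$, with $j\ge1$, the word $W_j$ is determined by the symbols preceding it. By fact 2, both $\mathbb P(W_j=W_0)$ and $\max_w\mathbb P(W_0=w)$ are at most $Ce^{-cr}$. This gives the last two conditions of H2.

Choose an integer $s$ with $s^{-1}\int\log\|DT^{\pm s}\|\,d\mu<\chi(1+\varepsilon/4)$. Use the ergodic theorem for $T^{\pm s}$, the uniform continuity of $DT^{\pm s}$, and induction on $|i|$. For almost every $x$ and all small $h$ they give
$$\operatorname{dist}\big(T^i(x+hz),T^ix\big)\le C_\varepsilon(x)\,h\,e^{\chi(1+\varepsilon/3)|i|}\le h^{\varepsilon/2}$$
for $|i|\le N^-+r$ and $|z|\le1/\varepsilon$. The probability that one of these points $T^iX_0$ is within $h^{\varepsilon/2}$ of the boundary of the partition is $O(Nh^{\varepsilon/2})$.

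So, with probability tending to $1$, $\Psi_j(X_0+hz)=W_j$ for all $0\le j<2N^-$ and $|z|\le1/\varepsilon$. Letting $\varepsilon\to0$ slowly enough with $h$ gives H2 with $k^-=2N^-\sim k$. ∎
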